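\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Phib}{\overline{\Phi}}
\newcommand{\ltwo}[1]{\left\|#1\right\|_2}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

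\title{Privacy Amplification as Mutual Information \\in a Stretched Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy accounting for DP matrix factorization with random batches compares a mixture of $T$ Gaussians with a single Gaussian. Andrew and Ganesh accelerate this computation by stretching the modes of the mixture by a factor $\alpha$. Their bound gives no credit for amplification, which they heuristically value at $\ln T$ in the budget $\epsilon$. We ask what the true value is, and find that the stretched mixtures contain the answer. For any symmetric mixture, the budget saved by amplification is, to within a factor of two, the \textit{mutual information} between the index of the mode and one sample stretched by $\sqrt{\alpha}$. The lower bound uses their heuristic stretch and the upper bound their nearly identical optimal stretch. Neither has an additive error, and both constants are optimal. The main tool is an inequality, valid for all finite Gaussian mixtures, that exchanges R\'enyi order for stretch. It also yields a closed-form bound on the forward $\delta$. On all six configurations with $\delta < 10^{-5}$ in their table, this bound is smaller than the value that their protocol certifies with up to $3.9 \cdot 10^8$ samples.
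\end{abstract}

\section{Introduction and Motivation}

When differentially private matrix factorization (DP-MF) is run on random batches, its privacy is governed by the hockey-stick divergence between a Gaussian mixture $P$ and a Gaussian $Q$ \citep{cc2024}. This divergence is usually estimated by Monte Carlo \citep{wang2023, cc2025}. \citet{ag2026} reduce the cost by sampling from the mixture $P_\alpha$, whose modes are those of $P$ multiplied by $\alpha$. Their analysis uses only the signal-to-noise ratio $\kappa$ of the largest mode, so it cannot distinguish $P$ from an unamplified mechanism. To explain the remaining cost, they suggest that a mixture with $T$ modes acts like a single mode whose budget is larger by $\ln T$.

That rule cannot hold in general, since nearly coincident modes hide almost nothing. What should replace $\ln T$, and can it be read from the stretched mixtures? Let $\epsilon$ be the budget of the unamplified mechanism at some $\delta$, and let $\epsilon - S$ be the budget of the mixture at the same $\delta$, in the forward direction. We call $S$ the \textit{saving}. Let $I(t)$ be the mutual information between a sample of $P_{\sqrt t}$ and the index of its mode. We prove that for symmetric mixtures
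\begin{equation}\label{eq:preview}
I(\alpha_0) \;\le\; S \;\le\; \min\{2I(\alpha^*),\, I(4\alpha^*)\}.
\end{equation}
Here $\alpha^*$ is the optimal stretch of \citet{ag2026} at budget $\epsilon$, and $\alpha_0 = \epsilon/\kappa + 1/2$ is their approximation to it. None of the constants can be improved. Amplification is therefore worth about as much as an observer could learn about the batch schedule if the noise variance were divided by $\alpha_0$. The entropy of the schedule, which \citet{mg2026} use as a design principle, counts only to the extent that it can be decoded at that noise level.

The delicate inequality is the first. It bounds an arbitrarily rare event under $P$ by an ordinary average under $P_{\sqrt{\alpha_0}}$, with no importance weights. It comes from the exchange rule $D_\alpha(P\|Q) \le D_\beta(P_{\sqrt{\alpha/\beta}}\|Q)$ for R\'enyi divergences of real orders $1 \le \beta \le \alpha$. The closest earlier result is due to \citet{dco2025}, who proved the case where $\beta = 2$ and $\alpha$ is an integer, for mixtures whose overlaps look the same from every mode. We need $\beta = 1$ and a continuum of orders $\alpha$, which expansions of integer moments do not provide. To our knowledge, both the general rule and \eqref{eq:preview} are new.

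In Section~\ref{sec:background} we fix notation and recall existing bounds. In Section~\ref{sec:exchange} we prove the exchange rule, in a form that needs no symmetry. In Section~\ref{sec:saving} we prove \eqref{eq:preview} and show that it is sharp. In Section~\ref{sec:general} we treat Toeplitz and arbitrary strategy matrices. Finally, in Section~\ref{sec:numbers} we compare the resulting closed form with Monte Carlo certificates.

\section{Background}\label{sec:background}

\subsection{Mixtures and the Saving}

We scale the noise to have unit variance. Given modes $\bfc_1, \dots, \bfc_T \in \mathbb{R}^m$ with probabilities $\pi_i > 0$, put
\[ P_x = \sum_i \pi_i\, \calN(x\bfc_i, \mathbb{I}), \qquad
\ell_x(\bfy) = \ln \frac{P_x(\bfy)}{P_0(\bfy)} = \ln \sum_i \pi_i\, e^{x\ip{\bfc_i}{\bfy} - x^2\ltwo{\bfc_i}^2/2}. \]
The pair of interest is $P = P_1$, $Q = P_0$. For DP-MF with a nonnegative strategy matrix $\bfC$ and noise multiplier $\sigma$, the modes are the vectors $\bfC\bfv/\sigma$, where $\bfv$ ranges over an example's participation patterns \citep{cc2024}.

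Let $\kappa = \max_i \ltwo{\bfc_i}^2 > 0$ and $\nu = \sqrt\kappa$. The privacy loss $\ell_1$ is convex, $\nu$-Lipschitz and unbounded above. Throughout, $\bfz \sim Q$, the symbols $\phi$ and $\Phi$ denote the standard normal density and CDF, and $\Phib = 1 - \Phi$.

We study the forward divergence $\delta_P(\epsilon) = \E_P[(1 - e^{\epsilon - \ell_1})_+] = \E_Q[(e^{\ell_1} - e^\epsilon)_+]$. The reverse divergence already has a closed-form bound \citep[Lemma 3]{ag2026}. For a single mode of norm $\nu$, the forward divergence is \citep{bw2018}
\[ \delta_G(\epsilon) = \Phib(z) - e^\epsilon\, \Phib(z + \nu), \qquad z \triangleq \frac{\epsilon}{\nu} - \frac{\nu}{2}. \]
Both $\delta_P$ and $\delta_G$ are decreasing bijections from $\mathbb{R}$ to $(0,1)$, so we may define the saving $S(\epsilon)$ by
\[ \delta_P(\epsilon - S(\epsilon)) = \delta_G(\epsilon). \]
Note that $\epsilon$ here is the \emph{unamplified} budget. We assume $\epsilon > \kappa/2$, that is, $z > 0$.

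A mixture is \textit{symmetric} if $\pi$ is uniform and, for all $i, j$, some orthogonal map permutes the modes and sends $\bfc_i$ to $\bfc_j$. The law of $\ell_x(x\bfc_j + \bfz)$ is then the same for every $j$. Examples are DP-SGD with $k$-out-of-$m$ random allocation, and balls-in-bins sampling with a circulant $\bfC$ over a whole number of epochs.

\subsection{Stretch and Information}

\citet{ag2026} bound their importance-weighted samples by
\[ B_{\kappa,\epsilon}(\alpha) = \frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\, e^{(\alpha-1)(\alpha\kappa/2 - \epsilon)}. \]
Its minimizer $\alpha^* > 1$ is the unique solution of
\begin{equation}\label{eq:alpha}
\alpha^* = \alpha_0 + \frac1\kappa \ln\frac{\alpha^*}{\alpha^*-1}, \qquad \alpha_0 \triangleq \frac\epsilon\kappa + \frac12 = 1 + \frac z\nu.
\end{equation}
The logarithm is at most $1/(\alpha_0 - 1)$, so $\alpha_0 < \alpha^* \le (1 + z^{-2})\alpha_0$. Near $\delta = 10^{-10}$, where $z \approx 6$, the two differ by at most about $3\%$.

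With $J \sim \pi$ independent of $\bfz$, we measure how distinguishable the stretched modes are by
\[ I(t) \triangleq I(J;\, \sqrt t\, \bfc_J + \bfz), \qquad
N_j(t) \triangleq -\ln \sum_i \pi_i\, e^{-t(\kappa - \ip{\bfc_i}{\bfc_j})}. \]
Both are nonnegative and nondecreasing in $t$. For a symmetric mixture, $N_j(t) = -\ln \frac1T \sum_i e^{-t\ltwo{\bfc_i - \bfc_j}^2/2}$ does not depend on $j$, and we write $N(t)$. Let $D_\alpha(P_x\|Q) = \frac{1}{\alpha-1}\ln \E_Q e^{\alpha \ell_x}$, with $D_1 = \KL$. Direct computation gives, for symmetric mixtures,
\begin{equation}\label{eq:D12}
D_1(P_{\sqrt t}\|Q) = \frac{t\kappa}{2} - I(t), \qquad D_2(P_{\sqrt t}\|Q) = t\kappa - N(t).
\end{equation}

\subsection{Accounting Without Sampling}

For DP-SGD with random allocation, the privacy loss distribution can be computed by numerical convolution \citep{fs2026}. For correlated noise, \citet{sk2026} compute R\'enyi divergences of integer order by a dynamic program whose cost is exponential in the bandwidth. They also give a conditional composition accountant aimed at small $\epsilon$. Their R\'enyi accountant passes to $\delta$ through the inequality of \citet{cks2020},
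\begin{equation}\label{eq:cks}
\delta_P(\epsilon) \le \frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\, e^{(\alpha-1)(D_\alpha(P\|Q) - \epsilon)}.
\end{equation}
Inserting the unamplified value $D_\alpha = \alpha\kappa/2$ gives exactly $B_{\kappa,\epsilon}(\alpha)$. We therefore start from the difference $\alpha\kappa/2 - D_\alpha(P\|Q)$.

\section{Exchanging R\'enyi Order for Stretch}\label{sec:exchange}

Let $r_i(\bfy) = e^{\ip{\bfc_i}{\bfy} - \ltwo{\bfc_i}^2/2}$, so that
\begin{equation}\label{eq:power}
\phi(\bfy - \alpha\bfc_i) = \phi(\bfy)\, r_i(\bfy)^\alpha\, e^{-\alpha(\alpha-1)\ltwo{\bfc_i}^2/2}.
\end{equation}
When the modes have equal norms, this gives
\[ \E_{P_\alpha}\left[\frac{(\sum_i \pi_i r_i)^\alpha}{\sum_i \pi_i r_i^\alpha}\right]
= e^{-(\alpha-1)(\alpha\kappa/2 - D_\alpha(P\|Q))}
= \int \Big(\sum_i \pi_i\, \phi(\bfy - \alpha\bfc_i)^{1/\alpha}\Big)^\alpha d\bfy. \]
The ratio on the left is the one that \citet{ag2026} bound by $1$ with Jensen's inequality. The integral on the right is $e^{-E_0(\alpha-1)}$, where $E_0$ is the random coding function of \citet{gallager1965} for the channel $J \mapsto \alpha\bfc_J + \bfz$. So the slack in their support bound measures how well the mode can be decoded from the proposal.

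The following theorem compares such quantities across orders. It allows arbitrary norms and weights.

\begin{theorem}[Exchange rule]\label{thm:exchange}
Let $1 \le \beta < \alpha$ and $x = \sqrt{\alpha/\beta}$. Define
\[ \Lambda_j = \frac{1}{\beta-1} \ln \E\, e^{(\beta-1)\ell_x(x\bfc_j + \bfz)} \quad (\beta > 1), \qquad \Lambda_j = \E\, \ell_x(x\bfc_j + \bfz) \quad (\beta = 1). \]
Then
\[ D_\alpha(P\|Q) \le \frac{1}{\alpha-1} \ln \sum_j \pi_j\, e^{(\alpha-1)\Lambda_j}. \]
In particular, symmetric mixtures satisfy $D_\alpha(P\|Q) \le D_\beta(P_x\|Q)$.
\end{theorem}

\begin{proof}
We use the representation of entropy due to \citet{follmer1985}, in the form given by \citet[Section 2]{lehec2013}. If $\bfX$ is a standard Brownian motion on a filtered probability space and $\bfh$ is progressively measurable, then
\begin{equation}\label{eq:follmer}
\KL\Big(\operatorname{law}\Big(\bfX_1 + \int_0^1 \bfh_s\, ds\Big) \Big\|\, Q\Big) \le \frac12\, \E \int_0^1 \ltwo{\bfh_s}^2 ds.
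\end{equation}
Moreover, every law with finite divergence from $Q$ has such a representation with equality. We also use the Gibbs inequality $\ln \E_R\, e^f \ge \E_{R'} f - \KL(R'\|R)$.

Since $\ell_x$ grows at most linearly, the case $\beta = 1$ follows by letting $\beta \downarrow 1$. So assume $\beta > 1$, and put $\bfa_j = \sqrt\alpha\, \bfc_j$. For any jointly distributed index $J$ and vector $\bfw$, and any $\gamma > 1$, define
\[ K(\bfw) = \E\, \KL(\operatorname{law}(\bfw \mid J)\, \|\, Q), \qquad
\calF_\gamma(\bfw) = \frac12 \E\ltwo{\bfa_J}^2 - I(J;\, \sqrt\gamma\, \bfa_J + \bfw) - \frac{K(\bfw)}{\gamma - 1}. \]
In this proof $J$ has a law $p$ that may differ from $\pi$.

\emph{Step 1: a formula for $D_\alpha = D_\alpha(P\|Q)$.} Draw $(J, \bfy)$ from the probability density
\[ \rho(j, \bfy) = \pi_j\, r_j(\bfy)\, \phi(\bfy)\, e^{(\alpha-1)(\ell_1(\bfy) - D_\alpha)}. \]
Let $p$ be the law of $J$, and set $\bfw = \bfy - \alpha\bfc_J$, so that $\bfy = \sqrt\alpha\, \bfa_J + \bfw$. The conditional law of $J$ is $\rho(j \mid \bfy) = \pi_j r_j e^{-\ell_1}$. By \eqref{eq:power},
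\[ \ln \frac{\rho(j, \bfy)}{\pi_j\, \phi(\bfy - \alpha\bfc_j)} = (\alpha - 1)\left(\frac12\ltwo{\bfa_j}^2 - \ln\frac{\rho(j \mid \bfy)}{\pi_j} - D_\alpha\right). \]
Both sides grow at most linearly in $\bfy$ and so are integrable. The left side has mean $\KL(p\|\pi) + K(\bfw)$, and the logarithm on the right has mean $I(J;\bfy) + \KL(p\|\pi)$. Hence
\begin{equation}\label{eq:step1}
D_\alpha = \calF_\alpha(\bfw) - \frac{\alpha}{\alpha-1}\KL(p\|\pi).
\end{equation}

\emph{Step 2: there is a $\bfw'$ with $\calF_\beta(\bfw') \ge \calF_\alpha(\bfw)$.} Conditionally on $J$, represent $\bfw$ with equality in \eqref{eq:follmer}. Thus $\bfw = \bfX_1 + \bfH$ with $\bfH = \int_0^1 \bfh_s\, ds$, and $\E\ltwo{\bfH}^2 \le \E\int_0^1 \ltwo{\bfh_s}^2 ds = 2K(\bfw)$. We shrink the drift and add fresh noise. Let $u = 1/\alpha$, $v = 1/\beta$ and $\theta = (1-v)/(1-u)$. With an independent Brownian motion $\bfX'$, define $\bfw'$ by
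\[ \sqrt v\, \bfw' = \sqrt u\, (\bfX_1 + \theta\bfH) + \sqrt{v-u}\; \bfX'_1. \]
Given $J$, the process $(\sqrt u\, \bfX + \sqrt{v-u}\, \bfX')/\sqrt v$ is a Brownian motion in the joint filtration. Applying \eqref{eq:follmer} to it with drift $\theta\sqrt{u/v}\, \bfh$ gives $K(\bfw') \le \theta^2 (u/v) K(\bfw)$. Therefore
\begin{equation}\label{eq:Kcost}
\frac{K(\bfw')}{\beta-1} \le \frac{\theta^2}{1-v}\, uK(\bfw).
\end{equation}

Next let $\bfv = \bfa_J + \sqrt u\, \bfw$ and $\bfv' = \bfa_J + \sqrt v\, \bfw'$. These are rescalings of the outputs in $\calF_\alpha(\bfw)$ and $\calF_\beta(\bfw')$. The chain rule gives
\[ I(J;\bfv') - I(J;\bfv) \le I(J;\, \bfv' - \bfv \mid \bfv) \le I(J, \bfv, \bfH;\, \bfv' - \bfv). \]
Given $(J, \bfv, \bfH)$, the difference $\bfv' - \bfv$ has law $\calN(-(1-\theta)\sqrt u\, \bfH,\, (v-u)\mathbb{I})$. Mutual information is at most the mean divergence of this conditional law from any fixed law. Choosing $\calN(\mathbf{0}, (v-u)\mathbb{I})$, we obtain
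\begin{equation}\label{eq:Icost}
I(J;\bfv') - I(J;\bfv) \le \frac{(1-\theta)^2}{v-u}\, uK(\bfw).
\end{equation}
Our choice of $\theta$ makes $\frac{\theta^2}{1-v} + \frac{(1-\theta)^2}{v-u} = \frac{1}{1-u}$. The right sides of \eqref{eq:Kcost} and \eqref{eq:Icost} thus add up to exactly $K(\bfw)/(\alpha-1)$, which proves the claim.

\emph{Step 3: bounding $\calF_\beta(\bfw')$.} Let $\bfb_j = x\bfc_j = \bfa_j/\sqrt\beta$ and $\bfy' = \sqrt\beta\, \bfa_J + \bfw' = \beta\bfb_J + \bfw'$. Apply the Gibbs inequality to $\Lambda_j$, with $R'$ the law of $\bfy'$ given $J = j$. The divergence of this law from $\calN(\bfb_j, \mathbb{I})$, averaged over $j$, is $K(\bfw') + (\beta-1)\E\ip{\bfb_J}{\bfw'} + \frac12(\beta-1)^2\, \E\ltwo{\bfb_J}^2$. Hence
\[ \sum_j p_j \Lambda_j \ge \E\, \ell_x(\bfy') - \frac{K(\bfw')}{\beta-1} - \E\ip{\bfb_J}{\bfw'} - \frac{\beta-1}{2}\, \E\ltwo{\bfb_J}^2. \]
Apply it again to the sum defining $\ell_x$, with $R'$ the law of $J$ given $\bfy'$:
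\[ \E\, \ell_x(\bfy') \ge \Big(\beta - \frac12\Big)\E\ltwo{\bfb_J}^2 + \E\ip{\bfb_J}{\bfw'} - I(J;\bfy') - \KL(p\|\pi). \]
The inner products cancel, and $\beta\ltwo{\bfb_J}^2 = \ltwo{\bfa_J}^2$, so $\sum_j p_j\Lambda_j \ge \calF_\beta(\bfw') - \KL(p\|\pi)$.

Combining this with \eqref{eq:step1} and Step 2 gives $D_\alpha \le \sum_j p_j \Lambda_j - \frac{1}{\alpha-1}\KL(p\|\pi)$. One more use of the Gibbs inequality proves the theorem. In the symmetric case every $\Lambda_j$ equals $D_\beta(P_x\|Q)$.
\end{proof}

By \eqref{eq:D12}, the choices $\beta = 1$ and $\beta = 2$ give, for symmetric mixtures,
\begin{equation}\label{eq:credit}
D_\alpha(P\|Q) \le \frac{\alpha\kappa}{2} - I(\alpha) \quad (\alpha \ge 1), \qquad
D_\alpha(P\|Q) \le \frac{\alpha\kappa}{2} - N(\alpha/2) \quad (\alpha \ge 2).
\end{equation}

\paragraph{Relation to known inequalities.} Step 1 is the usual variational form of Gallager's function, and Step 2 is in the spirit of the transport bounds on entropy of \citet{pw2016}. Hypercontractivity \citep{nelson1973} also compares different orders and stretches, because the Ornstein--Uhlenbeck semigroup maps $e^{\ell_x}$ to $e^{\ell_1}$. With $x^2 = (\alpha-1)/(\beta-1)$, it gives
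\[ \frac{\alpha\kappa}{2} - D_\alpha(P\|Q) \ge \frac{1 - 1/\beta}{1 - 1/\alpha}\left(\frac{\beta x^2\kappa}{2} - D_\beta(P_x\|Q)\right). \]
This keeps only a fraction of the amplification, and the fraction vanishes as $\beta \to 1$. For symmetric mixtures, Theorem~\ref{thm:exchange} uses a smaller stretch and replaces the fraction by $1$.

\section{Bounding the Saving}\label{sec:saving}

\subsection{From Moments to Tails}

Inequality \eqref{eq:cks} is strict even for a single Gaussian, so it would put an additive error into \eqref{eq:preview}. Instead we use a short consequence of the inequality of \citet{ehrhard1983}. That inequality states that $A \mapsto \Phi^{-1}(Q(A))$ is concave under Minkowski combinations of convex sets. We apply it to sublevel sets, as \citet{pv2018} did for lower tails.

\begin{lemma}\label{lem:tail}
Let $F$ be a nonconstant convex Lipschitz function on $\mathbb{R}^m$, and let $s, y > 0$. Then $\Pr[F(\bfz) > t] \le \Phib(y)$ for $t = \frac1s\big(\ln \E\, e^{sF(\bfz)} + y^2/2\big)$.
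\end{lemma}
\begin{proof}
By Ehrhard's inequality, $g(t') = \Phi^{-1}(\Pr[F(\bfz) \le t'])$ is concave on $(\inf F, \infty)$. It is finite there and tends to $\infty$. Since $t > \E F(\bfz)$, there is a $k > 0$ with $g(t') \le g(t) + (t' - t)/k$ for all $t'$. This says that $F(\bfz)$ stochastically dominates $\calN(t - kg(t), k^2)$. Consequently
\[ st - \frac{y^2}{2} = \ln \E\, e^{sF(\bfz)} \ge st - sk\, g(t) + \frac{s^2k^2}{2} \ge st - \frac{\max\{g(t), 0\}^2}{2}, \]
and so $g(t) \ge y$.
\end{proof}

\subsection{The Tangent at a Stretched Mode}

To bound $\delta_P$ from below, we linearize the privacy loss at $\alpha^*\bfc_j$, a mode of the optimal proposal. Let $\lambda = \phi/\Phib$ be the normal hazard rate.

\begin{lemma}\label{lem:tangent}
In any mixture, each mode with $\ltwo{\bfc_j}^2 = \kappa$ satisfies
\[ \E\left[\big(1 - e^{\epsilon - N_j(\alpha^*) - \ell_1(\bfc_j + \bfz)}\big)_+\right] \ge \delta_G(\epsilon). \]
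\end{lemma}
\begin{proof}
Let $w = (\alpha^* - 1)\nu$ and $d = w - z$. Equation \eqref{eq:alpha} reads $\nu d = \ln\frac{w+\nu}{w}$, so $d$ is the average of $1/y$ over $[w, w+\nu]$. We first show that
\begin{equation}\label{eq:mills}
\Phib(z) \le e^{\nu w + \kappa/2}\, \Phib(z + \nu).
\end{equation}
A standard normal variable conditioned to exceed $y$ has variance $1 + y\lambda(y) - \lambda(y)^2 \ge 0$. This gives the bound of \citet{birnbaum1942}, $\lambda(y) \le \psi(y) \triangleq \frac12\big(y + \sqrt{y^2+4}\big)$. The function $\psi$ is convex, so for $y > 0$,
\[ y = \psi(y - 1/y) \ge \psi(y - d) + \psi'(y-d)\,(d - 1/y). \]
Both factors of the last term increase with $y$, and the second has mean zero on $[w, w+\nu]$. Their product therefore has a nonnegative integral over this interval. Hence
\[ \ln\frac{\Phib(z)}{\Phib(z+\nu)} = \int_w^{w+\nu} \lambda(y-d)\, dy \le \int_w^{w+\nu} y\, dy = \nu w + \frac\kappa2, \]
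which is \eqref{eq:mills}.

Since $\ltwo{\bfc_i}^2 \le \kappa$ for all $i$, we have
\[ \ell_1(\alpha^*\bfc_j) \ge (\alpha^* - \tfrac12)\kappa - N_j(\alpha^*) = \epsilon - N_j(\alpha^*) + \nu d. \]
Write $\nabla\ell_1(\alpha^*\bfc_j) = s\bfg$ with $\bfg$ a unit vector and $s \in [0,\nu]$, and let $\xi = \ip{\bfg}{\bfz}$. Convexity of $\ell_1$ and $(\alpha^*-1)\ip{\bfg}{\bfc_j} \le w$ give
\[ \ell_1(\bfc_j + \bfz) \ge \epsilon - N_j(\alpha^*) + \nu d + s(\xi - w). \]
Restricting to the event $\xi > z$, the expectation in the lemma is at least
\[ \Phib(z) - e^{-\nu d} M(s), \qquad M(s) \triangleq \E\big[e^{-s(\xi - w)}\, \mathbf{1}\{\xi > z\}\big]. \]
The function $M$ is convex, and \eqref{eq:mills} says that $M(0) \le M(\nu)$. Therefore $e^{-\nu d}M(s) \le e^{-\nu d}M(\nu) = e^\epsilon\, \Phib(z+\nu)$, as required.
\end{proof}

\subsection{The Two-Sided Bound}

We next compare the two measures of distinguishability. The last inequality below is the classical fact that the cutoff rate is at most the mutual information.

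\begin{lemma}\label{lem:compare}
For a symmetric mixture and $t > 0$, we have $I(2t) \le N(t) \le \min\{2I(t), I(4t)\}$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:exchange}, applied to the modes $\sqrt t\, \bfc_i$, gives $D_2(P_{\sqrt t}\|Q) \le D_1(P_{\sqrt{2t}}\|Q)$. By \eqref{eq:D12} this is $I(2t) \le N(t)$.

\citet[Theorem 1]{chen2023} shows that $\Psi(s) = s^{-1}\ln \E\, e^{sF(\bfz)}$ is convex whenever $F$ is convex with finite exponential moments. For $F = \ell_{\sqrt t}$ we have $\Psi(1) = 0$, $\Psi'(1) = D_1(P_{\sqrt t}\|Q)$ and $\Psi(2) = \frac12 D_2(P_{\sqrt t}\|Q)$. Convexity gives $\Psi(2) \ge \Psi'(1)$, which by \eqref{eq:D12} is $N(t) \le 2I(t)$.

Finally, let $W_i = \phi(\cdot - 2\sqrt t\, \bfc_i)$ and $\bfy \sim W_J$. Any conditional law $q$ satisfies $I(4t) \ge \E \ln (q(J \mid \bfy)/\pi_J)$. Take $q(j \mid \bfy) \propto \pi_j \sqrt{W_j(\bfy)}$ and apply Jensen's inequality to get $I(4t) \ge -\ln \sum_{i,j} \pi_i\pi_j \int \sqrt{W_iW_j} = N(t)$.
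\end{proof}

\begin{theorem}[Saving and information]\label{thm:main}
For every symmetric mixture and every $\epsilon > \kappa/2$,
\[ I(\alpha_0) \;\le\; S(\epsilon) \;\le\; N(\alpha^*) \;\le\; \min\{2I(\alpha^*),\, I(4\alpha^*)\}. \]
If $\alpha_0 \ge 2$, the lower bound improves to $S(\epsilon) \ge N(\alpha_0/2)$.
\end{theorem}
\begin{proof}
Averaging Lemma~\ref{lem:tangent} over $j$ gives $\delta_P(\epsilon - N(\alpha^*)) \ge \delta_G(\epsilon)$, that is, $S(\epsilon) \le N(\alpha^*)$. Lemma~\ref{lem:compare} supplies the last inequality.

For the lower bounds, let $A = I(\alpha_0)$, or $A = N(\alpha_0/2)$ if $\alpha_0 \ge 2$. By \eqref{eq:credit} and monotonicity, $D_\alpha(P\|Q) \le \alpha\kappa/2 - A$ for all $\alpha \ge \alpha_0$. By symmetry, $F(\bfz) = \ell_1(\bfc_1 + \bfz)$ has the law of $\ell_1$ under $P$, so $\ln \E\, e^{(\alpha-1)F(\bfz)} = (\alpha-1)D_\alpha(P\|Q)$.

Given $y \ge z$, apply Lemma~\ref{lem:tail} with $s = \alpha - 1 = y/\nu$. Its threshold is
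\[ D_\alpha(P\|Q) + \frac{y^2}{2(\alpha-1)} \le \frac\kappa2 + \nu y - A. \]
Thus $P(\ell_1 + A > t) \le \Phib(t/\nu - \nu/2)$ for every $t \ge \epsilon$. The right side is the tail of the privacy loss of a single mode, so
\[ \delta_P(\epsilon - A) = \int_\epsilon^\infty e^{\epsilon - t}\, P(\ell_1 + A > t)\, dt \le \int_\epsilon^\infty e^{\epsilon-t}\, \Phib(t/\nu - \nu/2)\, dt = \delta_G(\epsilon). \]
Hence $S(\epsilon) \ge A$.
\end{proof}

Since $I$ is continuous, the saving \emph{equals} the mutual information in $P_x$ for some stretch $x$ between $\sqrt{\alpha_0}$ and $2\sqrt{\alpha^*}$.

\paragraph{When the saving is $\ln T$.} For $\alpha_0 \ge 2$, the closed-form bounds read
\[ \ln\Big(1 + \sum_{i \ne j} e^{-\alpha^*\ltwo{\bfc_i - \bfc_j}^2/2}\Big) \le \ln T - S(\epsilon) \le \ln\Big(1 + \sum_{i \ne j} e^{-\alpha_0\ltwo{\bfc_i - \bfc_j}^2/4}\Big). \]
The heuristic of \citet{ag2026} is therefore accurate when the right sum is small, and wrong when the left sum is large.

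For example, take one epoch and a circulant $\bfC$ whose column has $b$ equal consecutive entries. Then $Te^{-N(t)} = \sum_{|k| < b} e^{-t\kappa|k|/b} + (T - 2b + 1)e^{-t\kappa}$. Fix $\kappa$ and $T/b \ge 2$, and let $\epsilon \to \infty$ with $b/\epsilon \to \infty$. We obtain
\[ \ln\frac{T\epsilon}{4b} - o(1) \le S(\epsilon) \le \ln\frac{T\epsilon}{2b} + o(1), \]
which is far from both $\ln T$ and $\ln(T/b)$.

\subsection{Optimality of the Constants}

\begin{lemma}\label{lem:sharp}
Fix $\kappa > 0$ and $\eta \in (0,1)$. Each of the following fails for some symmetric mixture and some $\epsilon > \kappa/2$:
\begin{enumerate}
\item $S(\epsilon) \ge \min\{(1+\eta)I(\alpha_0),\, I((1+\eta)\alpha_0)\}$;
\item $S(\epsilon) \le (2-\eta)I(\alpha^*)$;
\item $S(\epsilon) \le I((4-\eta)\alpha^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we take $\epsilon$ large. We use $\partial_\nu \delta_G = \phi(z)$, $\partial_\epsilon\delta_G = -\phi(z)/\lambda(z+\nu)$, and $\lambda(y)/y \to 1$ as $y \to \infty$.

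(1) Take the two modes $(\sqrt{\kappa - h^2}, \pm h)$ and let $h \to 0$. Then $N(t) \sim th^2$, so $I(t) \sim th^2/2$ by Lemma~\ref{lem:compare}. Projecting onto the first coordinate shows that $\delta_P$ is at least the divergence of one mode of norm $\sqrt{\kappa - h^2}$. By the derivatives above, $S(\epsilon) \le (1 + o(1))\lambda(\alpha_0\nu)h^2/(2\nu)$. For large $\epsilon$ we have $\lambda(\alpha_0\nu)/\nu < (1+\eta)\alpha_0$.

(2) Take $T$ orthogonal modes. Their $\chi^2$-divergence from $Q$ is $(e^\kappa - 1)/T$, so $\delta_P(0) \to 0$ as $T \to \infty$. Thus $S(\epsilon) \ge \epsilon$ once $T$ is large. However, $I(\alpha^*) \le \alpha^*\kappa/2 = (\frac12 + o(1))\epsilon$ as $\epsilon \to \infty$.

(3) Take the modes $\pm\nu$ on the line, and put $\omega = 4e^{-2\epsilon}$ and $\epsilon' = \epsilon - \ln 2 + 2\omega$. If $y > 0$ and $\ell_1(y) > \epsilon'$, then $e^{-2\nu y} \le \omega$, so $e^{\ell_1(y)} \le \frac{1+\omega}{2}e^{\nu y - \kappa/2}$. The half-line $y < 0$ contributes equally, and so
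\[ \delta_P(\epsilon') \le (1+\omega)\, \delta_G\big(\epsilon' + \ln 2 - \ln(1+\omega)\big) \le (1+\omega)\,\delta_G(\epsilon + \omega) \le \delta_G(\epsilon). \]
The last step holds for large $\epsilon$, because $(\ln\delta_G)' = -1/(\lambda(z+\nu)/\lambda(z) - 1) \to -\infty$. Hence $\ln 2 - S(\epsilon) \le 8e^{-2\epsilon}$.

On the other hand, $\ln 2 - I(t)$ is the conditional entropy of the index, which is at least the decoding error $\Phib(\sqrt{t\kappa})$. For $t = (4-\eta)\alpha^*$, this error is $e^{-(2 - \eta/2 + o(1))\epsilon}$, which exceeds $8e^{-2\epsilon}$.
\end{proof}

\section{Mixtures Without Symmetry}\label{sec:general}

A banded Toeplitz strategy is not symmetric, because its last columns are truncated. Truncation costs nothing in the privacy guarantee, and only a boundary factor in the converse.

\begin{corollary}[Toeplitz strategies]\label{cor:toeplitz}
Let $\bfC$ be a nonnegative, lower-triangular, $b$-banded $T \times T$ Toeplitz matrix, used with one epoch of balls-in-bins sampling. Compute $I$ and $N$ from the circulant matrix with the same first column. Let $A = I(\alpha_0)$, or $A = N(\alpha_0/2)$ if $\alpha_0 \ge 2$. Then
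\[ \delta_P(\epsilon - A) \le \delta_G(\epsilon), \qquad \delta_P(\epsilon - N(\alpha^*)) \ge (1 - 2b/T)\, \delta_G(\epsilon). \]
\end{corollary}
\begin{proof}
The convexity inequality of \citet{kahane1985} states that, for a centered Gaussian vector $(X_i)$ and a convex $f$ of polynomial growth, $\E f(\sum_i \pi_i e^{X_i - \E X_i^2/2})$ cannot decrease when the covariance matrix increases entrywise. The circulant matrix is entrywise at least $\bfC$, so its Gram matrix is entrywise at least that of $\bfC$. It therefore has the larger $\delta_P$, and the first claim follows from Theorem~\ref{thm:main}.

At least $T - 2b$ columns are untruncated and avoid the first $b-1$ rows, which are the only rows where the two matrices differ. These columns have $N_j = N$. Applying Lemma~\ref{lem:tangent} to each gives the second claim.
\end{proof}

For an arbitrary mixture, the closed-form guarantee survives with a loss of at most $\sqrt2$ in $\delta$.

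\begin{corollary}[Arbitrary mixtures]\label{cor:general}
For any modes and weights, if $\alpha_0 \ge 2$ and $A = \min_j N_j(\alpha_0/2)$, then
\[ \delta_P(\epsilon - A) \le \sqrt{\frac{\alpha_0}{\alpha_0 - 1}}\; \delta_G(\epsilon). \]
If the modes have equal norms, then also $S(\epsilon) \le \max_j N_j(\alpha^*)$.
\end{corollary}
\begin{proof}
For $\beta = 2$ we have $\Lambda_j = \alpha\kappa/2 - N_j(\alpha/2)$. Theorem~\ref{thm:exchange} thus gives $0 \le D_\alpha(P\|Q) \le \alpha\kappa/2 - A$ for $\alpha > \alpha_0$.

Given $t > \epsilon$, let $\alpha = t/\kappa + 1/2$, $y_0 = \alpha\nu$ and $y = \sqrt{y_0^2 - 2A}$. Since $2A \le \alpha\kappa$, we have $y \ge y_0\sqrt{1 - 1/\alpha_0}$. Apply Lemma~\ref{lem:tail} to $F = \ell_1$ with $s = \alpha$. Its threshold is at most
\[ \frac1\alpha\left[(\alpha-1)\Big(\frac{\alpha\kappa}{2} - A\Big) + \frac{\alpha^2\kappa}{2} - A\right] = t - A. \]
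The function $y \mapsto ye^{y^2/2}\Phib(y)$ is increasing on $(0, \infty)$, so $Q(\ell_1 > t - A) \le \Phib(y) \le (y_0/y)\, e^A\, \Phib(y_0)$. Therefore
\[ \delta_P(\epsilon - A) = \int_\epsilon^\infty e^{t-A}\, Q(\ell_1 > t - A)\, dt \le \sqrt{\frac{\alpha_0}{\alpha_0-1}} \int_\epsilon^\infty e^t\, \Phib(t/\nu + \nu/2)\, dt, \]
and the last integral is $\delta_G(\epsilon)$. The second claim follows by averaging Lemma~\ref{lem:tangent} over $j$.
\end{proof}

\section{Comparison with Monte Carlo Certificates}\label{sec:numbers}

Table 1 of \citet{ag2026} uses one epoch, an amplified budget of $10$, and the Toeplitz column proportional to $(1, \frac12, \frac14, \frac18)$. This column has autocorrelations $\frac{42}{85}, \frac{20}{85}, \frac{8}{85}$. With $\kappa = \sigma^{-2}$, Corollary~\ref{cor:toeplitz} gives $\delta_P(10) \le \delta_G(10 + A)$ whenever $10 + A \ge 3\kappa/2$ and
\[ A \le \ln T - \ln\Big(1 + 2e^{-43s/85} + 2e^{-65s/85} + 2e^{-77s/85} + (T-7)e^{-s}\Big), \qquad s = \frac{10 + A}{2} + \frac\kappa4. \]
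As a check from below, $(\sum_i r_i/T - e^{10})_+ \ge \sum_i (r_i/T - e^{10})_+$ implies $\delta_P(10) \ge (1 - 3/T)\,\delta_G(10 + \ln T)$.

Table~\ref{tab:numbers} evaluates both bounds on their six rows with $\hat\delta < 10^{-5}$. The other three rows have $\alpha_0 < 2$. Their $\sigma$ is printed to only two digits, so we use the value that reproduces their printed support bound $B$.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrrrr}
\toprule
& & \multicolumn{3}{c}{Closed form} & \multicolumn{2}{c}{Importance sampling}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-7}
$T$ & $\sigma$ & $A$ & lower bound & upper bound & $\hat\delta$ & $n_\text{cert}$\\
\midrule
$10$ & $0.4434$ & $2.245$ & $1.7 \cdot 10^{-6}$ & $2.8 \cdot 10^{-6}$ & $2.0 \cdot 10^{-6}$ & $1.6 \cdot 10^{4}$\\
$10$ & $0.5655$ & $2.227$ & $9.5 \cdot 10^{-11}$ & $1.8 \cdot 10^{-10}$ & $1.1 \cdot 10^{-10}$ & $8.9 \cdot 10^{5}$\\
$100$ & $0.4023$ & $4.566$ & $5.8 \cdot 10^{-7}$ & $6.6 \cdot 10^{-7}$ & $5.9 \cdot 10^{-7}$ & $3.7 \cdot 10^{5}$\\
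$100$ & $0.4890$ & $4.549$ & $1.1 \cdot 10^{-10}$ & $1.4 \cdot 10^{-10}$ & $1.1 \cdot 10^{-10}$ & $5.7 \cdot 10^{7}$\\
$1000$ & $0.3474$ & $6.870$ & $1.7 \cdot 10^{-6}$ & $1.9 \cdot 10^{-6}$ & $1.7 \cdot 10^{-6}$ & $9.8 \cdot 10^{5}$\\
$1000$ & $0.4224$ & $6.840$ & $3.5 \cdot 10^{-10}$ & $4.2 \cdot 10^{-10}$ & $3.6 \cdot 10^{-10}$ & $3.9 \cdot 10^{8}$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\delta_P(10)$, rounded outward. The last two columns are quoted from \citet{ag2026}, whose protocol uses $n_\text{cert}$ samples to certify slightly more than $2\hat\delta$.}
\label{tab:numbers}
\end{table}

\paragraph{The formula improves on the certificate.} In every row the upper bound is below $2\hat\delta$, and it needs no samples. \citet{ag2026} report that their closed form for the reverse direction is at least $29$ times smaller than the forward divergence on these configurations, so both directions are now covered analytically.

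The formula also improves on R\'enyi accounting through \eqref{eq:cks}. Since $(\sum_i r_i)^\alpha \ge \sum_i r_i^\alpha$, that conversion returns at least $(1 - 3/T)\min_\alpha B_{\kappa, 10 + \ln T}(\alpha)$, even when given exact divergences of all orders. In the last row this is more than $2.3 \cdot 10^{-9}$.

\paragraph{Future work.} Theorem~\ref{thm:main} determines the saving to within a factor of about two. It need not determine the remaining budget $\epsilon - S$ to within any factor, because its lower bounds never exceed $\epsilon/2 + \kappa/4$. It is most useful when amplification accounts for less than half of the budget, as in Table~\ref{tab:numbers}. We leave open whether an information quantity also describes the remaining budget when amplification removes nearly all of it.

\end{document}
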